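# Early-Learning Regularization Can Postpone Memorization for a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-learning regularization (ELR) is designed to stop a classifier from fitting wrong labels. We show that it can appear to succeed for a non-elementary number of steps and then fail. We study binary linear classifiers trained by full-batch gradient descent in exact arithmetic. For every rational regularization coefficient $\lambda>2$ and every label-randomization rate $\Delta\in(0,1/8]$, we construct $n$ linearly separable examples whose coordinates have $O(\log n)$ bits. With high probability over the noise, for any fixed target momentum and any small initialization, ELR learns all but $o(n)$ of the true labels in polynomial time. It keeps them for a number of steps equal to a tower of exponentials of height $n^{1-o(1)}$. It later memorizes all but $o(n)$ of the wrong labels. Conversely, with zero target momentum and random initialization, on any data of polynomial dimension with a polynomially bounded common denominator, the predictions stop changing, with high probability, within a tower of polynomial height.

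## 1 Introduction

Classifiers trained on noisy labels often learn the true classes first and fit the wrong labels later. Liu, Niles-Weed, Razavian and Fernandez-Granda [1] proved that both phases occur when a linear model is trained with cross entropy on a Gaussian mixture. To remove the second phase they introduced ELR, which rewards agreement between the model and a running average of its past outputs. Their evidence that it works is a gradient calculation, together with training curves that stay flat. They left the dynamics of the regularized method open.

One could hope to turn this evidence into a general theorem, at least for linear models. The strong version would say that confidently corrected labels stay corrected. A weaker version would give a reasonable horizon after which memorization can no longer begin. We show that both fail, and that no fixed number of iterated exponentials is a long enough horizon. Our contributions are as follows.

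- In Section 3 we state the lower bound. On suitable data with random label noise, ELR with $\lambda>2$ memorizes almost all wrong labels, but only after a tower of exponentials of height $n^{1-o(1)}$. This covers temporal ensembling, including the values $\lambda=3$, $\beta=0.7$ used in [1].
- In the same section we state an upper bound for $\beta=0$ and random initialization. In that setting, the worst-case time of the last change of prediction on polynomially bounded rational data is a tower of height $n^{\Theta(1)}$.
- In Section 4 we give the construction. Its core is a group of nine examples that turns a delay $\tau$ into a delay $e^{2\tau}$.

Complete proofs are in Appendices A and B.

## 2 Related Work

*Early learning* has mostly been analyzed in combination with early stopping. Li, Soltanolkotabi and Oymak [2] treat wide networks, and recent work treats Gaussian mixtures [3] and kernel gradient flow [4]. ELR instead uses temporal ensembling [5] so that training can continue. We know of no published bound on how late it can begin to memorize.

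*Negative results on label noise* include the theorem of Long and Servedio [6] that random noise defeats convex potentials, and the observation of Olmin and Lindsten [7] that robust losses can still overfit. These concern whether a method fails. Our question is how long a failure can remain hidden.

*Slow dynamics* have been constructed by chaining gadgets, each of which releases the next. Exponential lower bounds are known for symmetric Hopfield networks [8], $k$-means [9], gradient descent near saddle points [10] and fictitious play in potential games [11]. Doubly exponential bounds are known for regularized learning in potential games [12]. We borrow the idea of a chain from this literature. The slow motion caused by exponential tails is familiar from logistic regression [13]. The new ingredient is a gadget that stores the elapsed time in a margin and then waits for the exponential of that margin. We know of no earlier non-elementary delay for a standard training objective on a linear model. Our upper bound uses volume expansion, an idea applied to learning in games in [14].

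## 3 Late memorization in a linear model

The data are vectors $x^{[1]},\dots,x^{[n]}\in\mathbb R^p$ with true labels $y_*^{[i]}\in\{\pm1\}$. As in [1], the observed label $y^{[i]}$ is obtained by replacing the true one with a fair coin, independently with probability $\Delta$. The model assigns to the two classes the probabilities
$$\mathbf p^{[i]}=\tfrac12\big(1+\tanh\theta^\top x^{[i]},\ 1-\tanh\theta^\top x^{[i]}\big).$$
This is two-class softmax regression, with $\theta$ equal to half the difference of the weight vectors.

At step $k\ge0$, ELR first updates the targets,
$$\mathbf t^{[i]}(k)=\beta\,\mathbf t^{[i]}(k-1)+(1-\beta)\,\mathbf p^{[i]}(k),\qquad \mathbf t^{[i]}(-1)=0.$$
Holding them fixed, it then takes a gradient step of size $\eta$ in $\theta$ on
$$\mathcal L_{\rm CE}(\theta)+\frac\lambda n\sum_{i=1}^n\log\big(1-\langle \mathbf p^{[i]},\mathbf t^{[i]}\rangle\big),$$
where $\mathcal L_{\rm CE}$ is the mean cross entropy. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$.

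**Theorem 1.** *Fix a rational $\lambda>2$ and $\Delta\in(0,1/8]$, and let $m=\lfloor n/\lceil\log n\rceil^4\rfloor$. For all large $n$ there are $n$ examples in the unit ball of $\mathbb R^p$, with $p<n$ and $p/n\to1$, and a set $B$ containing all but $O(n/\log n)$ of them, with the following properties. The coordinates are rational with a common denominator $Q\le n^4$, and the true labels are linearly separable with margin at least $n^{-2}$.*

*For each fixed $\beta\in[0,1)$, with probability $1-o(1)$ over the noise, the following hold for all $\eta\in(0,1]$ and all initializations with $\|\theta(0)\|_\infty\le n^{-1/3}$.*

- ***Cross entropy memorizes quickly.** Without the regularizer, gradient descent fits all but $o(n)$ observed labels at every step $k\ge n^4/\eta$.*
- ***Early learning persists.** For $n^4/\eta\le k\le\operatorname{tow}(m)/\eta$, ELR assigns probability $1-e^{-\Omega(n)}$ to the true label of every example in $B$.*
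- ***Memorization follows.** As $k\to\infty$, the probability that ELR assigns to the observed label tends to $1$ for every example in $B$.*

The initialization may be zero. With high probability, a uniform point of the sphere of radius 2 (as in [1]) or of the ball of radius 2 also qualifies. The bound on $Q$ matters: it shows that the delay is not hidden in an extremely small input number.

**Theorem 2.** *Let $\lambda>2$, $\beta=0$, $\eta\in(0,1]$ and $n\ge2$. Let the examples be nonzero vectors in the unit ball of $\mathbb R^p$, with arbitrary labels. Suppose that $Q$ is a positive integer with $Qx^{[i]}\in\mathbb Z^p$ and $Q\lambda\in\mathbb Z$, and that $\theta(0)$ is uniform in the ball of radius 2. With probability at least $1-1/n$, no prediction changes after step*
$$\operatorname{tow}\big(C\,(n^2Q^4+\log^*(p/\eta))\big),$$
*where the integer $C$ depends only on $\lambda$.*

Theorem 1 rests on two observations. First, the regularizer pushes a confident prediction outward with a nearly constant force. If other examples cancel the constant exactly, a margin $u$ obeys $u'\approx-e^{-2u}$ and needs time about $e^{2u}$ to change sign. Second, a pair of examples can make $u$ grow linearly until a signal switches the pair off. A signal at time $\tau$ thus produces a sign change at a time exponential in $\tau$, which serves as the next signal.

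## 4 Construction

### 4.1 Gradient analysis

Put $L=\lambda-1>1$, $z^{[i]}=y_*^{[i]}x^{[i]}$ and $\xi^{[i]}=y^{[i]}y_*^{[i]}$. The *margin* $u^{[i]}=\theta^\top z^{[i]}$ is positive when the true label is predicted. The next lemma rewrites the two-class case of [1, Lemma 2]. It is proved in Section A.5.

**Lemma 3.** *The ELR update is $\theta(k+1)=\theta(k)+\frac{\eta L}{n}\sum_i z^{[i]}f^{[i]}(k)$. Omitting $i$,*
$$f=\frac{\xi}{L}+\tanh u-\frac\lambda L D,\qquad D=\tanh(u-\operatorname{artanh}q),$$
*where $q(-1)=0$ and $q(k)=(1-\alpha_k)q(k-1)+\alpha_k\tanh u(k)$, with $\alpha_k=(1-\beta)/(1+\beta^{k+1})$.*

In particular $|f|\le4$. We call $D$ the *lag*. It is small when the margin moves slowly. A confidently corrected example then has $Lf\approx\lambda-2$, so $\lambda>2$ is the range in which the regularizer outweighs a wrong label.

### 4.2 The dataset

We specify variables, each with a *rate*, and one linear form in these variables for each example. If a variable $w$ has rate $R_w$ and coefficient $X_{iw}$ in the $i$th form, the corresponding coordinate of $z^{[i]}$ is $s\sqrt{R_w}X_{iw}$. Here $s$ is a small rational constant that puts the examples in the unit ball. The signs $y_*^{[i]}$ are arbitrary.

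Identify $w$ with $s\sqrt{R_w}$ times its coordinate of $\theta$. The forms are then the margins, and
$$w(k+1)=w(k)+hR_w\sum_iX_{iw}f^{[i]}(k),\qquad h=\eta Ls^2/n.\tag{1}$$

Let $\varepsilon$ be a sufficiently small power of $1/4$, depending on $\lambda$. Let $\Lambda$ be a sufficiently large power of $4$, depending on $\lambda$ and $\varepsilon$. Set
$$r=\lceil\log n\rceil,\quad R=r^2,\quad N=\lfloor\sqrt{n/r}\rfloor^2,\quad \kappa=(L-1)/2,\quad A=4000\lambda.$$
Let $\rho$ be $1-\Delta$ rounded up to a multiple of $1/r$, and let $\mu=1+\rho/L$.

| Part | Variables (rates) | Margins of the examples |
|---|---|---|
| Clocks | $g$ $(r^2/N)$, $\tilde g$ $(\Lambda/N)$ | $N$ copies each of $g$ and $\tilde g$ |
| $R$ cells in each stage $j=1,\dots,m$ | $w\in\mathbb R^3$ $(1)$, separate for each cell; $b_j$ $(\varepsilon/(4R))$, shared | $-u_0$; $\ 10Aa_{j-1}\pm u_1$; $\ Aa_{j-1}\pm u_2$; $\ b_j\pm\varepsilon w_3$; $\ \pm g-\kappa u_0$ |
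| Latches $j=0,\dots,m$ | $\ell_j$ $(\varepsilon^{-2}/R)$, $a_j$ $(\varepsilon/R)$ | $\varepsilon^{-2}R$ copies each of $Z_j$ and $g-Z_j$ |
| Bulk $B$ (all remaining examples) | $v_i$ $(n^{-2})$ | $v_i+(3c-2a_m)/n^2$ |

In a cell, $u_l=d_l^\top w$, where
$$d_0=(1,0,1),\qquad d_1=(-1,16,0),\qquad d_2=(4,2,0).$$
The other abbreviations are
$$c=\frac g{\mu r^2},\qquad J=\mu\Lambda c-\tilde g,\qquad S_0=2c,\qquad S_j=2\mu c-\frac{4b_j}\varepsilon\quad(j\ge1),$$
$$Z_j=\varepsilon^{-2}J+c-S_j+\ell_j-\varepsilon a_j.$$

The form $c$ measures time, and $J$ gives the latches an initial push. Each cell increases $u_0$ until the signal $a_{j-1}$ takes off. Much later $u_0$ changes sign, and $S_j$ registers this. Once enough cells have changed sign, latch $j$ trips and $a_j$ takes off. Meanwhile $v_i$ grows faster for clean labels than for wrong ones. The last signal pushes all bulk margins down at a speed between these two.

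## 5 Discussion and Future Work

Without assumptions on the features, even a very long flat training curve does not show that ELR has prevented memorization. In our example the observed labels are recorded in the weights throughout the plateau, and they eventually determine the predictions.

This is a worst-case result. It relies on an exact cancellation, and we do not claim that it survives perturbed features, rounding, minibatches or weight decay. It does not address Gaussian mixtures and contradicts no theorem or experiment in [1]. It remains open whether Theorem 1 holds for all $\Delta<1$ and whether Theorem 2 holds for $\beta>0$.

## A Proof of Theorem 1

Section A.2 analyzes the clocks and latches. Section A.3 shows that each stage exponentiates the delay, and Section A.4 deduces the theorem. Auxiliary lemmas are in Section A.5.

### A.1 Notation and setup

**Size and precision.** There are $2N+O(mR)=O(n/\log n)$ examples outside $B$, with a constant depending on $\varepsilon$. They involve fewer variables than examples, so $p<n$ and $p/n\to1$. Each form has boundedly many terms with bounded coefficients. For large $n$ all rates lie in $[n^{-2},1]$, so a constant $s$ suffices. The rates are squares of rationals. A common denominator of the features and $\lambda$ is at most a constant times $r^4n^3\sqrt N$, and hence at most $n^4$.

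**Separability.** Take $g=\tilde g=a_j=v_i=1$, $w=(0,0,-2/\kappa)$ and $b_j=1+2/\kappa$, and choose $\ell_j$ so that $Z_j=1/2$. Every margin is then at least a positive constant, while $\|\theta\|$ is at most a constant times $n^{3/2}$. The normalized margin therefore exceeds $n^{-2}$.

**Conventions.** We use the time $t=hk$. A prime denotes the forward difference divided by $h$, and integrals denote left Riemann sums on this grid. From now on, constants in $O(\cdot)$ depend only on $\lambda$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in time, stage, $\eta$ and $\theta(0)$. It may depend on $\lambda,\beta,\varepsilon,\Lambda$.

We often use $1-\tanh x\le2e^{-2x}$ and the function
$$F(u,a)=\tanh(u+a)+\tanh(u-a)=\frac{2\tanh 2u}{1+\cosh 2a/\cosh 2u}.$$
It has the sign of $u$, and
$$|F(u,a)|\le\min\{2,\ 2|u|,\ 2e^{2|u|-2|a|}\}.\tag{2}$$

**The noise.** Call a cell *clean* if its nine labels are correct. This has probability at least $(15/16)^9>0.559$. Apply Hoeffding's inequality with deviation $r^{-1/4}$ and a union bound over $O(n)$ groups, each of size at least $r^2$. With probability $1-o(1)$:

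- in every stage, at least a fraction $0.555$ of the cells are clean;
- the mean of $\xi$ is $\rho+o(1)$ on the copies of each of $g$, $\tilde g$, $Z_j$ and $g-Z_j$, and on the $2R$ examples $b_j\pm\varepsilon w_3$ of each stage.

Fix such labels. The rest of the proof is deterministic.

All variables start at $o(1)$. By (1) and $|f|\le4$, every margin changes by at most a constant times $hr^2=o(1)$ per step. By Lemma 7, all lags are $o(1)$.

### A.2 Clocks and latches

The coefficients of $g$ and $\tilde g$ in the non-clock examples have total absolute value $o(N)$. Hence
$$g'=r^2\big(\rho/L+\tanh g+o(1)\big),\qquad \tilde g'=\Lambda\big(\rho/L+\tanh\tilde g+o(1)\big).$$
By induction,
$$g\ge \frac{r^2t}{2L}-o(1),\qquad \frac{\Lambda t}{2L}-o(1)\le\tilde g\le2\Lambda t+o(1).\tag{3}$$
It follows that $c=t+o(1)(1+t)$ and $J=\Lambda\int_0^t(1-\tanh\tilde g)+o(1)(1+t)$.

Let $t_0$ be the first grid time that is at least $\Lambda^{-1/2}$. Use (3) and the inequality $1-\tanh x\ge e^{-2x}$ for $x\ge0$. If $\Lambda$ is large, then for $t\ge t_0$,
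$$c'=1+o(1),\qquad J'\le\varepsilon^2,\qquad \tfrac15-o(1)t\le J\le4L+o(1)t.\tag{4}$$
The speeds of $a_j,b_j,\ell_j$ are bounded independently of $\Lambda$ and $n$. So we can also arrange that $t_0\le\varepsilon$ and that these variables have absolute value at most $\varepsilon^2$ on $[0,t_0]$.

Since $|Z_j|$ is at most a constant times $1+t$, (3) gives $\tanh(g-Z_j)=1-o(1)$ for $t\ge t_0$. Put $P_j=1-\tanh Z_j$. Let $\bar F_j$ be the average of $F(b_j,\varepsilon w_3)$ over the cells of stage $j$. For $t\ge t_0$, equation (1) gives
$$\ell_j'=-\varepsilon^{-4}P_j+o(1),\qquad a_j'=P_j+O(\varepsilon),\tag{5}$$
$$b_j'=\frac\varepsilon4\Big(\frac{2\rho}L+\bar F_j\Big)-\varepsilon^{-2}P_j+o(1).\tag{6}$$
The $O(\varepsilon)$ in (5) accounts for the examples of the next stage, or of the bulk, that contain $a_j$. Thus $S_0'=2+o(1)$, and for $j\ge1$,
$$S_j'=2-\bar F_j+4\varepsilon^{-3}P_j+o(1).\tag{7}$$

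Define the *trip time* $T_j\in[t_0,\infty]$ as the first time $t\ge t_0$ with $P_j\ge4\varepsilon^4$. Call a sequence $a$ a *$\tau$-alarm* if

1. $|a(t)|\le\sqrt\varepsilon(1+t)$ for $t\le\tau$;
2. $a(t)\le2t+\sqrt\varepsilon(1+t)$ for all $t$;
3. $\liminf_{t\to\infty}a(t)/t\ge2-\sqrt\varepsilon$.

**Proposition 4.** *If $\tau\le T_j<\infty$, then $a_j$ is a $\tau$-alarm.*

*Proof.* The first two properties follow from (5), because $P_j<4\varepsilon^4$ on $[t_0,T_j)$ and $0\le P_j\le2$ always. By (4), (5) and (7), $Z_j'\le3-\varepsilon^{-4}P_j$ for $t\ge t_0$. From $T_j$ onward, $Z_j$ therefore decreases at rate at least 1. So $P_j\to2$, and (5) gives the third property. ∎

We record what happens before the trip. If $b_j\ge-\varepsilon^2$, then $\bar F_j\ge-2\varepsilon^2$ by (2). Induction in (6) gives $\varepsilon/(4L)\le b_j'\le3\varepsilon/2$ on $[t_0,T_j)$. Hence, for $j\ge1$ and $t\le T_j$,
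$$\frac{\varepsilon t}{4L}-2\varepsilon^2\le b_j\le\frac{3\varepsilon t}2+\varepsilon^2,\qquad S_j=\int_0^t(2-\bar F_j)+O(\varepsilon(1+t)).\tag{8}$$
For $j\ge0$ and $t_0\le t\le T_j$, we also have
$$Z_j=\varepsilon^{-2}J+t-S_j-\varepsilon^{-4}\int_{t_0}^tP_j+O(\varepsilon(1+t)).\tag{9}$$

### A.3 Each stage exponentiates the delay

**Proposition 5.** *Suppose that $a_{j-1}$ is a $\tau$-alarm with $\tau\ge1/\varepsilon$. Every clean cell of stage $j$ satisfies:*

*(a) $2-F(b_j,\varepsilon w_3)\le5e^{-\varepsilon t/(4L)}$ for $t\le\min(T_j,e^{2\tau})$.*

*(b) If $T_j=\infty$, then $F(b_j,\varepsilon w_3)\to0$.*

*Proof.* Write $a=a_{j-1}$, $b=b_j$, $E=1-\tanh u_0$ and
$$F_1=F(u_1,10Aa),\quad F_2=F(u_2,Aa),\quad F_3=F(\varepsilon w_3,b),\quad F_4=F(\kappa u_0,g).$$

**Step 1: exact cancellation.** In the update of $w$, the label terms cancel within each of the first three pairs. The example $-u_0$ and the pair $\pm g-\kappa u_0$ contribute the label term $-(1+2\kappa)d_0/L=-d_0$. Therefore, with $e_3=(0,0,1)$,
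$$w(t)=\int_0^t\big(-Ed_0+F_1d_1+F_2d_2+\varepsilon F_3e_3+\kappa F_4d_0\big)+\mathcal E(t),\tag{10}$$
where $\mathcal E$ consists of $w(0)$ and the lag terms.

An error of size $o(1)t$ would be too large here, so we need a sharper estimate. Let $M=\int_0^t(E+\sum_l|F_l|)$. Let $V$ be the total variation of $w$ on $[0,t]$, and let $Y$ be the sum of the norms of the lag contributions to its steps. Then $V\le O(M)+Y$.

The lag of a negated sequence is the negated lag. So each of the four pairs contributes a difference of the lags of two sequences of the form $\tilde a\pm\tilde u$, where $\tilde u$ is linear in $w$. Their increments differ by twice the increment of $\tilde u$, and their hyperbolic tangents differ by the corresponding $F_l$. Apply Lemma 7(c) to these pairs and Lemma 7(b) to the example $-u_0$. This gives $Y\le o(1)(1+V+M)$. Eliminating $V$,
$$\|\mathcal E(t)\|\le o(1)\Big(1+\int_0^t\big(E+\textstyle\sum_l|F_l|\big)\Big).\tag{11}$$

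**Step 2: the terms $F_3$ and $F_4$.** Since $|f|\le4$, we have $\|w'\|\le190L$. Thus $|u_0|,|u_1|,|u_2|\le At+o(1)$. By (2) and (3), $\int_0^\infty|F_4|=o(1)$. The third coordinate of (10) now reads
$$w_3=-\int_0^tE+O(\varepsilon(1+t)).\tag{12}$$
Together with (2) and (8), this gives the one-sided bound
$$F_3\le3e^{-\varepsilon t/(4L)}\qquad(t\le T_j).\tag{13}$$
At any time $t\le T_j$ at which $\int_0^tE=O(1)$, it gives more:
$$b-\varepsilon|w_3|\ge\frac{\varepsilon t}{8L}-\frac1{10},\qquad |F_3|\le3e^{-\varepsilon t/(4L)}.\tag{14}$$

**Step 3: leaving the origin.** Put $u_3=10u_2-u_1$ and $H=\min(u_0,u_1,u_2,u_3)$. The first three terms of (10) contribute the following velocities:
$$\begin{aligned}u_0&:\ -2E-F_1+4F_2,& u_1&:\ E+257F_1+28F_2,\\ u_2&:\ -4E+28F_1+20F_2,\quad& u_3&:\ -41E+23F_1+172F_2.\end{aligned}\tag{15}$$

By Lemma 8, the solution of the differential equation (17) reaches $H\ge13L+51$ at a time depending only on $\lambda$. Up to that time $a=O(\sqrt\varepsilon)$, so (10) is the Euler scheme for (17) with accumulated error $O(\sqrt\varepsilon)$. The vector field is Lipschitz. By Gronwall's inequality, there is a grid time $t_1=O(1)$ with $H(t_1)\ge13L+50$. For small $\varepsilon$ we have $\tau\ge3t_1$.

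**Step 4: charging and waiting.** We first check that $H\ge1$ implies $0\le F_1\le2.1F_2$, whatever the value of $a$. If $A|a|\le u_2$, then $F_2\ge\tanh2>0.96$, and the claim follows from $F_1\le2$. Otherwise we use $0<u_1\le10u_2$ and the fact that $\cosh(10x)/\cosh x$ increases for $x\ge0$:
$$\frac{\cosh20Aa}{\cosh2u_1}\ge\frac{\cosh20Aa}{\cosh20u_2}\ge\frac{\cosh2Aa}{\cosh2u_2}.$$
This gives $F_1\le F_2/\tanh2$.

We now prove by induction over grid times that
$$H(t)\ge5+\tfrac32\big(\min(t,\tau)-t_1\big)\qquad\text{for }t_1\le t\le\min(T_j,e^{2\tau}).\tag{16}$$
Suppose this holds before $t$. Then
$$\int_{t_1}^tE\le2e^{-10}\big(h+\tfrac13+e^{2\tau-3(\tau-t_1)}\big)\le1.$$
Hence $\int_0^tE\le2t_1+1$. So (14) applies on $[0,t]$, and $\varepsilon\int_0^t|F_3|\le13L$.

In each line of (15), the terms in $F_1$ and $F_2$ sum to at least $1.9F_2$. Absorbing the error (11), we obtain
$$H(t)\ge H(t_1)+\tfrac32\int_{t_1}^tF_2-42\int_{t_1}^tE-13L-1\ \ge\ 7+\tfrac32\int_{t_1}^tF_2.$$
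At times in $[t_1,t)$ that are at most $\tau$, the first alarm property and (16) give $A|a|\le u_2-1$. At those times $F_2\ge2\tanh1>1$, and at the others $F_2\ge0$. This completes the induction.

We have shown that $\int_0^tE\le2t_1+1$ for all $t\le\min(T_j,e^{2\tau})$. So (14) holds there. Part (a) follows, since $2-F(b,\varepsilon w_3)\le4e^{-2(b-\varepsilon|w_3|)}$.

**Step 5: release.** Suppose that $T_j=\infty$. Eventually $Aa\ge3At/2$, whereas $|u_1|,|u_2|\le At+1$. By (2), $|F_1|$ and $|F_2|$ are integrable on $[0,\infty)$. So are $|F_4|$ and, by (13), the positive part of $F_3$.

Write $F_3^-=\max(-F_3,0)$. Equations (10) and (11) give a finite number $K$, independent of $t$, such that
$$u_0(t)\le K-(2-o(1))\int_0^tE-(\varepsilon-o(1))\int_0^tF_3^-\ \le\ K-\int_0^tE.$$
In particular $u_0\le K$, so $E\ge1-\tanh K>0$ at all times. The same inequality then forces $u_0\to-\infty$, and hence $E\to2$. By (12), $\varepsilon|w_3|\ge1.9\varepsilon t$ for large $t$. Now (8) and (2) give (b). ∎

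**Proposition 6.** *The sequence $a_0$ is a $(1/\varepsilon)$-alarm. If $a_{j-1}$ is a $\tau$-alarm with $\tau\ge1/\varepsilon$, then $a_j$ is an $e^{2\tau}$-alarm.*

*Proof.* Let $\tau'=1/\varepsilon$ if $j=0$, and $\tau'=e^{2\tau}$ otherwise. We use two facts:

- $S_j\le0.89t+O(1/\varepsilon+\varepsilon t)$ for $t\le\min(T_j,\tau')$.
- If $T_j=\infty$, then $\liminf S_j/t\ge1.1$.

For $j=0$ both follow from $S_0=2c$. For $j\ge1$ they follow from (8) and Proposition 5. Indeed, at most a fraction $0.445$ of the cells are not clean, and by (2) and (8) each of these has $0\le2-F(b_j,\varepsilon w_3)\le2+4\varepsilon^2$.

By (4), (9) and the first fact, for $t_0\le t\le\min(T_j,\tau')$,
$$Z_j\ge\frac1{5\varepsilon^2}+\frac t{10}-O(1/\varepsilon)-\varepsilon^{-4}\int_{t_0}^tP_j.$$
Whenever $Z_j\ge1/(10\varepsilon^2)$, we have $\varepsilon^{-4}P_j\le1/10$. By induction, $Z_j\ge1/(10\varepsilon^2)$ on the whole interval. Thus $T_j>\tau'$.

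If $T_j$ were infinite, then (4), (9) and the second fact would give $Z_j\to-\infty$, contradicting the definition of $T_j$. So $T_j<\infty$, and Proposition 4 applies. ∎

### A.4 Early learning and memorization

By Proposition 6, $a_m$ is a $\operatorname{tow}(m)$-alarm. Put $\bar t=t/n^2$. The margin $u$ of a bulk example satisfies
$$u=3\bar t-\frac{2a_m}{n^2}+\frac{\xi\bar t}L+\int_0^{\bar t}\tanh u+o(1)(1+\bar t),$$
where the integral is taken in the time $\bar t$.

**Early learning persists.** For $1\le\bar t\le\operatorname{tow}(m)/n^2$, the first alarm property gives
$$u\ge\bar t-3\sqrt\varepsilon(1+\bar t)\ge\bar t/2$$
for either label. For large $n$ this range contains all steps $n^4/\eta\le k\le\operatorname{tow}(m)/\eta$, and at those steps $\bar t\ge Ls^2n$. This proves the second claim of the theorem.

**Wrong labels are memorized.** If $\xi=-1$, the third alarm property gives
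$$\limsup u/\bar t\le-1/L+3\sqrt\varepsilon<0.$$

**Clean labels are kept.** If $\xi=1$, the second alarm property gives
$$u\ge\frac{\bar t}L-\int_0^{\bar t}(1-\tanh u)-3\sqrt\varepsilon(1+\bar t).$$
We claim that $u\ge\bar t/(2L)$ for all $\bar t\ge1$. We know this up to $\operatorname{tow}(m)/n^2$, which tends to infinity with $n$. If it holds before some later time, the integral is $O(1)$, and the display shows that it holds at that time too. This proves the third claim.

**Cross entropy.** The function $\mathcal L_{\rm CE}$ is convex and 1-smooth. The standard bound for gradient descent gives, for every $\hat\theta$,
$$\mathcal L_{\rm CE}(\theta(k))\le\mathcal L_{\rm CE}(\hat\theta)+\frac{\|\theta(0)-\hat\theta\|^2}{2\eta k}.$$
Choose $v_i=\xi^{[i]}\log n$ and set all other variables to zero. Then $\mathcal L_{\rm CE}(\hat\theta)=o(1)$ and $\|\hat\theta\|^2\le s^{-2}n^3\log^2n$. So the loss is $o(1)$ for $k\ge n^4/\eta$. Each label that is not fitted contributes at least $(\log2)/n$, which proves the first claim. ∎

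### A.5 Additional lemmas

*Proof of Lemma 3.* List the true class first and write $\phi=\tanh u$. The entries of $\mathbf t(k)$ sum to $1-\beta^{k+1}$. Define $q(k)=(\mathbf t_1(k)-\mathbf t_2(k))/(1+\beta^{k+1})$. The target update becomes the stated recursion, and
$$1-\langle\mathbf p,\mathbf t\rangle=\tfrac12(1+\beta^{k+1})(1-\phi q).$$
The cross entropy is $\log(2\cosh u)-\xi u$. The negative derivative of the loss in $u$ is therefore
$$\xi-\phi+\lambda\frac{q(1-\phi^2)}{1-\phi q}=\xi+L\phi-\lambda\frac{\phi-q}{1-\phi q}=Lf.\qquad∎$$

**Lemma 7.** *There are $\omega_\beta,C_\beta>0$ with the following property. Let $u(k)$ be a sequence with $u(-1)=0$, whose increments $\delta(k)=u(k)-u(k-1)$ satisfy $|\delta(k)|\le\omega\le\omega_\beta$. Let $\hat u$ be another such sequence. Then, with all sums over $0\le k\le K$:*

*(a) $|D(k)|\le C_\beta\omega$;*

*(b) $\sum|D|\le C_\beta\sum|\delta|$;*

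*(c) $\sum|D-\hat D|\le C_\beta\sum\big(|\delta-\hat\delta|+\omega^2|\tanh u-\tanh\hat u|\big)$.*

*Proof.* Let $\phi=\tanh u(k)$ and $\tilde D=(\phi-q(k-1))/(1-\phi q(k-1))$. The recursion for $q$ gives $D(k)=(1-\alpha_k)\tilde D/(1-\alpha_k\phi\tilde D)$. By the addition formula for $\tanh$, this is
$$D(k)=\Psi_k\big(D(k-1),\tanh\delta(k),\phi\big),\qquad \Psi_k(D,x,\phi)=\frac{(1-\alpha_k)(D+x)}{1+Dx-\alpha_k\phi(D+x)},$$
with $D(-1)=0$.

Here $\alpha_k\in[\alpha,1]$, where $\alpha=(1-\beta)/2$, and $\Psi_k(0,0,\phi)=0$. For $(D,x)$ in a small square around the origin, uniformly in $k$ and $|\phi|\le1$,
$$|\partial_D\Psi_k|\le1-\alpha/2,\qquad|\partial_x\Psi_k|\le2,\qquad|\partial_\phi\Psi_k|\le2(|D|+|x|)^2.$$
Thus $|D(k)|\le(1-\alpha/2)|D(k-1)|+2|\delta(k)|$. By induction $|D(k)|\le4\omega/\alpha$, so the arguments stay in the square if $\omega_\beta$ is small. This proves (a), and summing proves (b). For (c), apply the three derivative bounds to the difference of the two recursions and sum. ∎

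**Lemma 8.** *Let $w(0)=0$ and*
$$\frac{dw}{dt}=-(1-\tanh u_0)\,d_0+2\tanh(u_1)\,d_1+2\tanh(u_2)\,d_2.\tag{17}$$
*Then $u_0$, $u_1$, $u_2$ and $u_3=10u_2-u_1$ all tend to $+\infty$.*

*Proof.* The velocities are given by (15), with $F_l=2\tanh u_l$. Both $u_1$ and $5u_1+u_2$ start at zero with derivative 1. While both are nonnegative, $F_2\ge-5F_1$, so their derivatives are at least $E+117F_1$ and $E+513F_1$. Hence both remain positive. Moreover $u_1\to\infty$, so $F_1\to2$.

The lower limit of $du_2/dt$ is then at least $-8+56-40>0$. So $u_2\to\infty$ and $F_2\to2$. Finally, the lower limits of $du_0/dt$ and $du_3/dt$ are at least $2$ and $308$. ∎

## B Proof of Theorem 2

Here we write $u_i=\theta^\top x^{[i]}$ and $h=\eta/n$. For $\beta=0$ the lags vanish. The update is $\theta(k+1)=\theta(k)+hG_k$, where $G_k=\nabla\Phi(\theta(k))$ and
$$\Phi(\theta)=\sum_i\big(y^{[i]}u_i+L\log(2\cosh u_i)\big)$$
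is convex. Each step has length at most $\lambda$.

Let $\sigma(k)\in\{\pm1\}^n$ be the vector of predictions, with ties broken in a fixed way. Put
$$W_k=\sum_ie^{-2|u_i(k)|},\qquad V(\sigma)=\sum_i(y^{[i]}+L\sigma_i)x^{[i]}\in Q^{-2}\mathbb Z^p.$$
Then $\|G_k-V(\sigma(k))\|\le2LW_k$. The symbol $\Pi$ denotes a polynomial in $npQ/\eta$, with coefficients depending on $\lambda$, which may change from line to line.

### B.1 Predictions are rarely uncertain

The update map is the gradient of a strictly convex function, so it is injective. Since $\|x^{[i]}\|\ge1/Q$ and $\cosh^{-2}u\ge e^{-2|u|}$, its Jacobian determinant at $\theta(k)$ is at least
$$1+h\operatorname{tr}\nabla^2\Phi\ge1+hW_k/Q^2\ge\exp\big(hW_k/(2Q^2)\big).$$
After $K$ steps, the initial ball lies inside the ball of radius $2+\lambda K$. A change of variables gives
$$\mathbb E\exp\Big(\frac h{2Q^2}\sum_{k<K}W_k\Big)\le(1+\lambda K)^p.$$
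Apply Markov's inequality with failure probability $1/(nK^2)$ and sum over $K\ge2$. With probability at least $1-1/n$,
$$\sum_{k<K}W_k\le\Pi\log K\qquad\text{for all }K\ge2.\tag{18}$$
We assume (18) from now on.

### B.2 Changes occur on few time scales

For each $j\ge1$, choose $k_j\in[2^j,2^{j+1})$ with $W_{k_j}\le\Pi j2^{-j}$. Then $\|G_{k_j}\|^2$ and $\|V(\sigma(k_j))\|^2$ differ by at most $\Pi j2^{-j}$.

Let $\delta_{ik}$ and $\phi_{ik}$ be the increments of $u_i$ and $\tanh u_i$ from step $k$ to step $k+1$. They have the same sign, and
$$\|G_{k+1}\|^2-\|G_k\|^2\ge2\langle G_{k+1}-G_k,G_k\rangle=\frac{2L}h\sum_i\phi_{ik}\delta_{ik}.$$

Suppose that $|u_i(k_j)|\ge1$ and that prediction $i$ changes between $k_j$ and $k_{j+1}$. Then $\sum_k|\phi_{ik}|\ge1/2$ over this interval. For nonzero increments, the mean value theorem gives $\phi_{ik}/\delta_{ik}\le4e^{2\lambda}W_k$. By Cauchy–Schwarz and (18), $\sum_k\phi_{ik}\delta_{ik}\ge1/(\Pi j)$.

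There is a $j_0$ with $2^{j_0}\le\Pi$ such that, for $j\ge j_0$, all $|u_i(k_j)|\ge1$ and this gain exceeds the errors at the two endpoints. So $\|V(\sigma(k_j))\|^2$ strictly increases across each such interval that contains a change. It is constant across the others. Its values lie in $Q^{-4}\mathbb Z\cap[0,\lambda^2n^2]$. Hence at most $\lambda^2n^2Q^4$ of these intervals contain a change.

### B.3 A pause lasts at most exponentially long

Suppose that $\sigma(k)=\sigma$ for $K\le k\le K'$, where $K\ge2$, and that $\sigma(K'+1)\ne\sigma$. We claim that $K'\le e^{\Pi K}$.

Write $V=V(\sigma)$, $\nu_i=\sigma_iV^\top x^{[i]}\in Q^{-3}\mathbb Z$ and $\gamma=h/Q^3$. By (18),
$$|\sigma_iu_i(k)-h\nu_ik|\le\Pi(K+\log k)\qquad(K\le k\le K'+1).$$
Let $K_1$ be $K$ times a sufficiently large polynomial, so that the right side is at most $\gamma k/8$ for $k\ge K_1$. We may assume that $K'>K_1$.

No $\nu_i$ is negative, because $\sigma_iu_i(K_1)\ge0$. If $\nu_i>0$, then $\sigma_iu_i(k)\ge7\gamma k/8$ on $[K_1,K'+1]$. So an example whose prediction changes at step $K'+1$ has $\nu_i=0$, and therefore $|u_i(K_1)|\le\gamma K_1/8$.

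Consider the convex function $\Gamma(\theta)=\Phi(\theta)-V^\top\theta$. During the pause it equals $L\sum_i\log(1+e^{-2|u_i|})$, which lies between $W_k/2$ and $LW_k$. In particular $\Gamma(\theta(K_1))\ge\frac12e^{-\gamma K_1/4}$. For $K_1\le k<K'$, convexity gives
$$\begin{aligned}\Gamma(\theta(k+1))-\Gamma(\theta(k))&\ge h\langle G_k-V,G_k\rangle\ge h\langle G_k-V,V\rangle\\&=-hL\sum_i(1-|\tanh u_i|)\,\nu_i\ \ge\ -\Pi e^{-\gamma k}.\end{aligned}$$
The total decrease is at most $\Pi e^{-\gamma K_1}$. This is at most $\frac14e^{-\gamma K_1/4}$ if the polynomial defining $K_1$ is large enough. Thus $W_k\ge e^{-\Pi K}$ on $[K_1,K']$. Now (18) gives $(K'-K_1)e^{-\Pi K}\le\Pi\log K'$, which proves the claim.

To finish, let $K^{(0)}=k_{j_0}\le\Pi$. Let $K^{(l)}$ be the right endpoint of the $l$th interval $[k_j,k_{j+1}]$, $j\ge j_0$, that contains a change. Since $k_{j+1}\le4k_j$, the claim gives $K^{(l+1)}\le\exp(\Pi K^{(l)})$. For $x\ge\Pi$ we have $e^{\Pi x}\le e^{e^x}$. By Section B.2, the last change therefore occurs by step
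$$\operatorname{tow}\big(2\lambda^2n^2Q^4+\log^*\Pi\big).$$
Since $\log^*\Pi\le C(n^2Q^4+\log^*(p/\eta))$, the theorem follows. ∎
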